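# How Much Would Recalibration Help? Measuring and Certifying the Gain from Monotone Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The *monotone gain* $\Gamma$ of a confidence score is the largest reduction in squared risk available from an order-preserving recalibration. We determine how well it can be measured from $n$ independent labeled prompts, assuming only that scores and labels lie in $[0,1]$.

For *measurement*, the minimax root-mean-square error for $\sqrt\Gamma$ has order $(n\log n)^{-1/3}$. The lower bound holds even for uniformly distributed scores, and the standard isotonic estimate does not attain this rate.

For *certification*, consider distinguishing $\Gamma\le a$ from $\Gamma\ge b$ for small $b$. At $a=b/2$ this takes $\Theta(b^{-3/2}/\log(1/b))$ labels. For every $0<a\le b/2$ we determine the label cost within a factor $O((\log\log(1/b))^4)$. When nearly tied scores are allowed, any positive tolerance $a$ costs at least order $b^{-3/2}/\log^3(1/b)$ labels, whereas $a=0$ costs $\Theta(b^{-5/4})$.

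The estimator rests on a recursive use of low-degree polynomials for the OR function. Its constants are large, and the results concern rates.

## 1 Introduction

**A miscalibrated score need not be repairable.** Suppose half of an LLM's answers receive a confidence just below $0.8$ and half a confidence just above it. If their accuracies are $0.7$ and $0.9$, a monotone map lowers squared risk by about $0.01$. If the accuracies are exchanged, the calibration error is essentially the same, but a monotone map can only pool the groups and gains almost nothing.

Dey et al. (2026) express this distinction through the pooling gap $G$. For a score $P$ with correctness curve $q(P)=\mathbb E[Y\mid P]$, the available gain is
$$\Gamma=\mathbb E(P-q(P))^2-G .$$
Their workflow can certify that a fitted repair helps. On one of their scores, however, every adoption procedure keeps the original, and such an outcome is ambiguous. There may be nothing to gain, or the labels may be too few to reveal it. As they note, an audit that fails to reject does not certify a small residual either. Resolving the ambiguity requires inference about $\Gamma$ itself.

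**Our approach.** The usual estimate of $\Gamma$ is the training improvement of isotonic regression. It reports a gain of order $n^{-2/3}$ even for a calibrated uniform score. We remove enough of this bias to reach the minimax rate.

We write $\Gamma$ as an integral of running maxima, one for each review threshold. For each maximum we build a signed statistic whose expectation resolves differences smaller than the sampling noise. Each statistic has large variance, but averaging over thresholds controls it.

**Contributions.**

1. **The exact measurement rate.** Over all laws on $[0,1]^2$, the minimax rate for $\sqrt\Gamma$ is $(n\log n)^{-1/3}$ (Theorem 3.2).
2. **The cost of tolerance.** We determine the label cost of certification up to constants at any fixed ratio $b/a\ge2$, and up to a power of $\log\log(1/b)$ at all larger finite ratios. Over unrestricted score laws, the exponent jumps from $5/4$ to $3/2$ as soon as $a>0$ (Theorem 3.4 and Proposition 3.5).
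3. **Bias removal for a path functional.** We extend approximation-based estimation to a one-sided running maximum, with no loss from the number of scales involved (Theorem 3.3).

## 2 Related Work

**Monotone repair.** The empirical version of $\Gamma$ is the miscalibration term in the CORP decomposition of Dimitriadis, Gneiting and Jordan (2021). Learning a repair with excess risk $b$ takes order $b^{-3/2}$ labels (Zhang, 2002; Dey et al., 2026). Rossellini et al. (2026) study the degrees of freedom and calibration of the isotonic fit. We know of no earlier sharp minimax rate for the size of a small monotone gain.

**Measuring calibration.** Without assumptions, squared calibration error admits no estimator with uniformly small bias (Chatterjee and Barber, 2026). Lee et al. (2023) give optimal tests of exact calibration under smoothness. Their Lipschitz exponent, which goes back to Ingster (1987), reappears in Proposition 3.5. Other work studies distance to calibration (Błasiok et al., 2023; Qiao, 2026) or the largest residual on an interval (Rossellini et al., 2025). Those quantities do not determine $\Gamma$ within constant factors.

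**Nonsmooth functionals and tolerant tests.** Our use of approximation and moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The replacement of $n$ by $n\log n$ is familiar for sums of one-dimensional functions (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Here each summand depends on a whole path, so those upper bounds do not apply. Canonne et al. (2022) determine the price of tolerance in distribution testing. Our small-tolerance lower bound embeds a positivity test, whose hardness was identified by Juditsky and Nemirovski (2002).

**Polynomial approximation of search.** Nisan and Szegedy (1994) approximate OR on $d$ bits with degree $O(\sqrt d)$. We combine their polynomial with deconvolution kernels (Stefanski and Carroll, 1990). The recursion is inspired by recursive quantum search (Aaronson and Ambainis, 2005), although our procedure is classical.

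## 3 Measuring and Certifying the Monotone Gain

**Setup.** We observe $n$ i.i.d. pairs $(P,Y)$ from an unknown law $Q$ on $[0,1]^2$. If prompts have several answers, choosing one uniformly from each gives such a sample from the prompt-weighted law, whatever the dependence within prompts. Procedures may be randomized. The lower bounds use binary labels and one answer per prompt.

Let $\mathcal M$ be the class of nondecreasing maps $[0,1]\to[0,1]$, and define
$$\Gamma=\mathbb E(Y-P)^2-\min_{\tau\in\mathcal M}\mathbb E(Y-\tau(P))^2 .$$
We use the following standard facts, proved for arbitrary laws by Dey et al. (2026, Appendix A). A minimizer $\tau_{\rm iso}$ exists, and $T=\tau_{\rm iso}(P)$ satisfies
$$\mathbb E[Y\mid T]=T,\qquad \mathbb E[(Y-T)(\tau(P)-T)]\le0\quad(\tau\in\mathcal M).\tag{1}$$
Taking $\tau$ to be the identity gives $\mathbb E(T-P)^2\le\Gamma$. Hence $\Gamma=0$ exactly when $P$ is calibrated.

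Unless stated otherwise, $C$, $\lesssim$ and $\asymp$ involve absolute constants.

### 3.1 What the gain is made of

For $c\in[0,1]$, the regret of accepting answers with $P>c$, relative to the best score threshold, is
$$g(c)=\sup_H\mathbb E\big[(Y-c)(\mathbf 1\{P\in H\}-\mathbf 1\{P>c\})\big],$$
where $H$ ranges over upper half-lines. Let $I_c$ be the set of scores where $\mathbf 1\{T>c\}\ne\mathbf 1\{P>c\}$, and let $D(c)$ be its probability. The next lemma is a form of the mixture representation of proper losses (Schervish, 1989).

**Lemma 3.1 (Threshold form).** *The set $H=\{\tau_{\rm iso}>c\}$ attains $g(c)$, and*
$$\Gamma=2\int_0^1g(c)\,dc,\qquad \int_0^1D(c)\,dc\le\sqrt\Gamma .$$

### 3.2 Measuring the gain

We estimate $\sqrt\Gamma$, which has the units of a root-mean-square calibration error.

**Theorem 3.2 (Minimax rate).** *For all sufficiently large $n$,*
$$\inf_{\widehat R}\ \sup_Q\ \mathbb E\big(\widehat R-\sqrt\Gamma\big)^2\asymp(n\log n)^{-2/3}.$$
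*The lower bound holds even when $P$ is known to be uniform on $[0,1]$. One estimator attaining the upper bound also satisfies, for every $Q$,*
$$\Pr\big\{|\widehat R-\sqrt\Gamma|\le C(n\log n)^{-1/3}\big\}\ge1-n^{-1/14}.$$

The isotonic estimate has worst-case error at least of order $n^{-1/3}$ (Appendix A.5). In the lower bound, the two priors give the same expected squared calibration error. They differ in how much of that error is lost to pooling.

### 3.3 Resolving a running maximum below the noise level

A *window of length $s$* is an interval $W$ of $[0,1]^2$, ordered lexicographically or in reverse, together with a known nondecreasing map $\phi:W\to[0,s]$. A measure $\mu$ on marked points $(x,w)\in W\times[-1,1]$ is *$\rho$-regular* if $\mu(\phi(x)\in J)\le2|J|$ for every interval $J$ of length at least $\rho$. Its running maximum is
$$S=\sup_H\mu(w\mathbf 1_H),$$
where $H$ ranges over the initial segments of $W$, including the empty one.

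**Theorem 3.3 (Signed threshold statistics).** *Let $y\in\mathbb R$, $\varepsilon>0$ and $0<\delta\le1/3$. Put $v=s/(n\varepsilon^2)$ and $r=\log(1/\delta)$, and suppose $s\ge C\rho(1+r^2v^2)$. There is a statistic $A$ of a Poisson process with intensity $n\mu$ such that, for every $\rho$-regular $\mu$:*

1. *$0\le\mathbb EA\le1$;*
2. *$\mathbb EA\le\delta$ if $S\le y-\varepsilon$, and $\mathbb EA\ge1-\delta$ if $S\ge y+\varepsilon$;*
3. *$\|A\|_2\le\exp\{Cr(1+rv)\}$.*

An ordinary test needs $v$ to be bounded. This theorem lets $v$ be a small multiple of $\log n$, at the price of a small power of $n$ in the variance. The exact logarithm in Theorem 3.2 requires the exponent in part 3 to be linear in $v$.

### 3.4 Deciding whether a repair is needed

Let $n^*(a,b)$ be the least sample size at which some test distinguishes $\Gamma\le a$ from $\Gamma\ge b$, with both error probabilities at most $1/3$ over all laws $Q$.

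**Theorem 3.4 (Positive tolerance).** *Let $b$ be smaller than an absolute constant, and let $0<a\le b/2$. Put $\Lambda=\log(1/b)$ and $\ell=\min\{\log(b/a),\Lambda\}$. Then*
$$\frac{b^{-3/2}}{\Lambda\ell^2}\ \lesssim\ n^*(a,b)\ \lesssim\ \frac{b^{-3/2}}{\Lambda}\min\Big\{1,\frac{(\log\Lambda)^4}{\ell^2}\Big\}.$$
*In particular, $n^*(b/2,b)\asymp b^{-3/2}/\log(1/b)$.*

**Proposition 3.5 (Zero tolerance).** *For small $b$, $n^*(0,b)\asymp b^{-5/4}$.*

Deciding within a factor of two whether a gain of size $b$ exists is therefore cheaper than learning a repair to that accuracy, by exactly one logarithm. A polynomial saving is available if only perfectly calibrated scores must pass. It disappears if scores with arbitrarily small positive gain must pass too. This last lower bound uses nearly tied scores, as in the opening example.

## 4 Conclusion

The gain from monotone repair can be measured below the scale at which isotonic regression overfits, and $(n\log n)^{-1/3}$ is the distribution-free limit for its square root. Three questions remain open: whether the $\log\Lambda$ factors in Theorem 3.4 are needed, what tolerance costs for bounded score densities when $a\ll b$, and whether the optimal rate is attainable with practical constants.

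## A Theory and proofs

Throughout, $n$ is large and $b$ is small. We write $\mathsf T_m$ for the Chebyshev polynomial of degree $m$. Poisson processes are thinned using independent random variables attached to their points, so statistics computed on disjoint regions remain independent.

### A.1 The threshold form

*Proof of Lemma 3.1.* Apply (1) with $\tau=\mathbf 1_H$. Since $\mathbb E[(Y-T)T]=0$, this gives $\mathbb E[(Y-T)\mathbf 1_H(P)]\le0$. Therefore
$$\mathbb E[(Y-c)\mathbf 1_H(P)]\le\mathbb E(T-c)_+=\mathbb E[(Y-c)\mathbf 1\{T>c\}],$$
which proves attainment. The formula for $\Gamma$ follows from
$$y^2-(y-p)^2=2\int_0^1(y-c)\mathbf 1\{p>c\}\,dc .$$
Finally, $\int D=\mathbb E|T-P|\le\sqrt\Gamma$. ∎

### A.2 Signed threshold statistics

For a Poisson process of intensity $n\mu$ and a set $B$, put
$$E_B(t)=\prod_{(x,w):\,x\in B}(1+\mathrm itw/n).$$
The Poisson product formula gives, for real $t$,
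$$\mathbb E\,E_B(t)=e^{\mathrm it\mu(w\mathbf 1_B)},\qquad \mathbb E|E_B(t)|^2=e^{t^2\mu(w^2\mathbf 1_B)/n}.\tag{2}$$

*Proof of Theorem 3.3.*

**Error reduction.** Thin the process into an odd number $r'$ of equal parts. Suppose each part supplies a statistic satisfying parts 1 and 2 with error $1/3$ and with norm at most $B\ge1$. Substitute these statistics into the multilinear extension of majority. By independence, the mean of the result is the probability of a majority among independent Bernoulli variables. It lies in $[0,1]$ and has error at most $e^{-r'/18}$. The norm is at most $(1+2B)^{r'}\le(3B)^{r'}$.

Each part has parameter $r'v$. It therefore suffices to prove the following claim for absolute constants $d$ and $K$.

> If $s\ge\rho\max\{1,36dv^2\}$, then parts 1 and 2 can be achieved with $\delta=1/3$ and $\|A\|_2\le e^{Kv}$.

**The OR polynomial.** Take $m$ to be a sufficiently large multiple of $\sqrt d$, and reduce
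$$1-\mathsf T_m\Big(\frac{d-\sum_ia_i}{d-1}\Big)^2\Big/\mathsf T_m\Big(\frac d{d-1}\Big)^2$$
using $a_i^2=a_i$. The result is a multilinear polynomial $p$ of degree at most $C_0\sqrt d$, with $C_0\ge1$ absolute. On $\{0,1\}^d$ it lies in $[0,1]$ and is within $1/20$ of OR. By multilinearity, on all of $[0,1]^d$ it lies in $[0,1]$ and is within $1/20$ of $1-\prod_i(1-a_i)$.

Let $r'=O(\log d)$ be odd with $e^{-r'/18}\le1/(20d)$. Fix $d$ so large that
$$12C_0r'^2/\sqrt d\le1/2 .$$
We prove the claim by induction on the least integer $j\ge0$ with $v\le d^{j/2}/6$.

**Base case.** Suppose $v\le1/6$. Let $A$ indicate that the empirical running maximum $\sup_H n^{-1}\sum_{x\in H}w$ is at least $y$. Kolmogorov's maximal inequality bounds the error by $2s/(n\varepsilon^2)=2v\le1/3$.

**Inductive step.** Suppose $v>1/6$. Cut $[0,s]$ into $d$ equal intervals, with preimages $W_1,\dots,W_d$. Let $\theta_i=\mu(w\mathbf 1_{W_i})$, let $\theta_{<i}=\theta_1+\dots+\theta_{i-1}$, and let $S_i$ be the running maximum of $W_i$. Then
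$$S=\max_i(\theta_{<i}+S_i).$$
Since $s/d\ge\rho$, each $W_i$ has mass at most $2s/d$. Thin the process into three equal parts.

The first part gives empirical estimates $\tilde\theta_i$. By Chebyshev's inequality, all of them lie within $11\varepsilon\sqrt v$ of $\theta_i$ with probability at least $19/20$. Define the box
$$\mathcal Z=\{z\in\mathbb R^d:|z_i-\tilde\theta_i|\le\varepsilon(1+11\sqrt v)\text{ for all }i\}.$$

For the second part, put $R=60d^2/\varepsilon$ and consider the Fejér density
$$k(z)=\frac1{2\pi}\int_{-R}^R\Big(1-\frac{|t|}R\Big)e^{-\mathrm itz}\,dt=\frac{1-\cos Rz}{\pi Rz^2}.$$
It puts mass at most $1/(20d)$ on $|z|>\varepsilon/(2d)$. In the integral for $k(z-\theta_i)$, replace $e^{\mathrm it\theta_i}$ by its estimator from (2), at intensity $n/3$. This gives real unbiased estimates $\hat k_i(z)$, independent across $i$, with
$$\|\hat k_i(z)\|_2\le Re^{C_dv}.$$
Here and below, $C_d$ depends on $d$ but not on $K$.

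For the third part, apply the induction hypothesis on each $W_i$ at precision $\varepsilon/2$, followed by error reduction with $r'$ copies. Each copy has parameter
$$v'=12r'v/d\le v/\sqrt d .$$
The length condition holds because $s/d\ge36\rho v^2\ge\rho\max\{1,36dv'^2\}$. For every threshold $y'$ we obtain a statistic $B_i(y')$ with error at most $1/(20d)$ and norm at most $(3e^{Kv'})^{r'}$.

Now set
$$A=\int_{\mathcal Z}\ \prod_{i=1}^d\hat k_i(z_i)\cdot p\big(B_1(y-z_{<1}),\dots,B_d(y-z_{<d})\big)\,dz .$$
All statistics are jointly measurable in their thresholds, by induction.

**The mean.** Write $b_i=\mathbb EB_i$, and let $Z=\theta+\xi$, where the $\xi_i$ are independent with density $k$. Independence and multilinearity give
$$\mathbb EA=\mathbb E\big[\mathbf 1\{Z\in\mathcal Z\}\,p\big(b_1(y-Z_{<1}),\dots,b_d(y-Z_{<d})\big)\big]\in[0,1].$$
With probability at least $9/10$, we have $Z\in\mathcal Z$ and $|Z_{<i}-\theta_{<i}|\le\varepsilon/2$ for all $i$. On this event:

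- If $S\le y-\varepsilon$, every argument of $p$ is at most $1/(20d)$, so $p\le1/10$.
- If $S\ge y+\varepsilon$, some argument is at least $1-1/(20d)$, so $p\ge9/10$.

Thus $\mathbb EA\le1/5$ in the first case and $\mathbb EA\ge0.81$ in the second.

**The norm.** Each monomial of $p$ has at most $C_0\sqrt d$ independent factors. Apply Minkowski's inequality conditionally on $\mathcal Z$. The volume of $\mathcal Z$ cancels the factor $\varepsilon^{-d}$ in $R^d$. Since $v>1/6$,
$$\log\|A\|_2\le C_dv+C_0\sqrt d\,r'Kv'\le C_dv+Kv/2 .$$
Taking $K=2C_d$ completes the induction. ∎

### A.3 A pilot sample and the hard thresholds

Fix a scale $\lambda$ with $n^{-1/3}/\log n\le\lambda\le n^{-1/3}$. Put $s_j=2^j\lambda$ for $0\le j\le J$, where $J$ is chosen so that
$$s_*:=s_J\in[\lambda\log^4n,\ 2\lambda\log^4n).$$
Then $\log n/n\le\lambda^2s_*$.

**Breaking ties.** Let $X=(P,U)$ with $U$ independent and uniform. Order $X$ lexicographically, and let $\nu$ be its law. Each threshold $c$ has two *sides*: the set $\{P>c\}$ in increasing order with mark $w=c-Y$, and the set $\{P\le c\}$ in decreasing order with mark $w=Y-c$.

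Splitting a tied score only interpolates between two half-lines. Hence $g(c)$ is the larger of the running maxima of the two sides, and it is attained on the initial segment $I_c$.

**The pilot event.** Use $\lfloor n/2\rfloor$ observations as a pilot, with empirical mean $\hat{\mathbb E}$, empirical law $\hat\nu$ and distribution function $\hat F$. Apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5.1) to the rectangles $\{X\in H,\,Y>t\}$, and integrate over $t$. With probability at least $1-1/n$, every interval $H$ and every $w\in\{1\}\cup\{\pm(Y-c):c\in[0,1]\}$ satisfy
$$\big|\hat{\mathbb E}[w\mathbf 1_H]-\mathbb E[w\mathbf 1_H]\big|\le e\big(\min\{\nu(H),\hat\nu(H)\}\big),\qquad e(m)=C\Big(\sqrt{\frac{m\log n}n}+\frac{\log n}n\Big).\tag{3}$$
We condition on a pilot satisfying (3).

**Windows.** Put $\hat F_c=\hat\nu(P\le c)$ and $\phi_c(x)=|\hat F(x)-\hat F_c|$. Let $W_{c,j,\pm}$ be the part of each side where $\phi_c\le s_j$.

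By (3), the population measure on these windows is $\rho$-regular with $\rho=n^{-2/5}$, and $\phi_c\le D(c)+\rho$ on $I_c$. Their running maxima are at most $g(c)$. If $s_j\ge2D(c)$, one of the two equals $g(c)$.

**A first lower bound.** Let $g_0(c)$ be the positive part of
$$\sup_H\{\hat{\mathbb E}[w\mathbf 1_H]-e(\hat\nu(H))\},$$
where $H$ ranges over initial segments of both sides. Using (3), and taking $H=I_c$ for the second inequality,
$$0\le g(c)-g_0(c)\lesssim e(D(c))\lesssim\lambda\sqrt{D(c)s_*}+\lambda^2.\tag{4}$$

Group thresholds into bins $\mathcal B_l=\{c:ls_*\le\hat F_c<(l+1)s_*\}$. Call $c$ *narrow* if its bin has Lebesgue measure at most $n^{-1/6}$. Call $c$ *hard* if it is narrow, $D(c)\le s_*/2$ and $g(c)\le s_*^2$. Narrowness is observable, while hardness is used only in the analysis.

**Lemma A.1.** *The integral of $g-g_0$ over thresholds that are not hard is at most $C(\lambda\sqrt\Gamma+\lambda^2)$.*

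*Proof.* If $D(c)>s_*/2$, then (4) is at most $C(\lambda D(c)+\lambda^2)$. If $D(c)\le s_*/2$ and $g(c)>s_*^2$, it is at most $C(\lambda\sqrt{g(c)}+\lambda^2)$. Lemma 3.1 and Jensen's inequality handle both cases.

The remaining thresholds lie in at most $n^{1/6}$ bins and have $D(c)\le s_*/2$. Their sets $I_c$ all lie in one region $\mathcal W$ of mass at most $6n^{1/6}s_*$. Over these thresholds,
$$\int D\le\mathbb E[|T-P|\mathbf 1_{\mathcal W}]\le(6\Gamma n^{1/6}s_*)^{1/2}.$$
The first term of (4) therefore integrates to at most
$$C\lambda\Gamma^{1/4}n^{1/24}s_*^{3/4}\lesssim\lambda^{3/2}\Gamma^{1/4}\le\lambda\sqrt\Gamma+\lambda^2.\qquad∎$$

**The second sample.** Take a Poisson$(n/4)$ number of the remaining observations. They are exhausted with exponentially small probability, in which case we output zero. We may therefore analyze an untruncated Poisson sample.

**Lemma A.2.** *Suppose that, for each narrow $c$, the variable $V(c)$ depends only on the second sample in $W_{c,J,+}\cup W_{c,J,-}$ and satisfies $\|V(c)\|_2\le s_*^2n^{1/24}$. Then*
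$$\operatorname{Var}\Big(2\int_{\rm narrow}V\Big)\le\lambda^4n^{-1/13}.$$

*Proof.* Bins whose indices differ by at least four use disjoint regions and are independent. The variance is therefore at most
$$C\sum_{l\ \rm narrow}|\mathcal B_l|^2s_*^4n^{1/12}\lesssim\lambda^4n^{-1/12}\log^{16}n.\qquad∎$$

### A.4 The upper bound in Theorem 3.2

Set $\lambda=(C_1/(n\log n))^{1/3}$ for a large constant $C_1$. Thin the second sample into independent processes indexed by $(j,\pm)$, with intensities $n/(16(j+1)^2)$. These sum to less than $n/4$.

Apply Theorem 3.3 on $W_{c,j,\pm}$ with precision $\varepsilon_j=\lambda s_j$, threshold $y+\varepsilon_j$ and error $\delta_j=8^{-j-1}$. Call the statistic $A_{c,j,\pm}(y)$. Its parameter is
$$v_j=\frac{16(j+1)^22^{-j}}{n\lambda^3}.$$
The length condition holds because $s_j/\rho$ is at least a positive power of $n$. Define
$$V(c)=\int_{g_0(c)}^\infty\Big[1-\prod_{(j,\pm):\,s_j^2\ge y}\big(1-A_{c,j,\pm}(y)\big)\Big]dy,\qquad \widehat\Gamma=2\int_0^1g_0+2\int_{\rm narrow}V.\tag{5}$$
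The integrand vanishes for $y>s_*^2$.

**Variance.** The factors in (5) are independent. The logarithm of the integrand's norm is therefore at most
$$C\sum_{j\le J}\big\{(j+1)+(j+1)^2v_j\big\}\lesssim J^2+\frac1{n\lambda^3}.$$
Since $J=O(\log\log n)$, a large $C_1$ makes the norm at most $n^{1/24}$. Lemma A.2 applies.

**Bias.** Let $\alpha(y)\in[0,1]$ be the mean of the integrand. Put
$$\beta(y)=2\sum_{j:\,s_j^2\ge y}\delta_j,\qquad\text{so that}\qquad\int_0^\infty\beta\le\lambda^2.$$
For $y\ge g(c)$, part 2 of Theorem 3.3 gives $\alpha(y)\le\beta(y)$. Hence every narrow $c$ satisfies
$$g_0(c)\le g_0(c)+\mathbb EV(c)\le g(c)+\lambda^2 .$$

Now let $c$ be hard and $0\le y\le g(c)$. Take the least $j$ with $s_j\ge\max\{\sqrt y,2D(c)\}$. It exists by hardness, and
$$s_j\le\bar s:=\lambda+2\sqrt{g(c)}+4D(c).$$
One window at this scale has running maximum $g(c)$. If $y\le g(c)-2\lambda\bar s$, then $\alpha(y)\ge1-\delta_j\ge1-\beta(y)$. Thus
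$$g_0(c)+\mathbb EV(c)\ge g(c)-2\lambda\bar s-\lambda^2 .$$
Integrating over $c$ and using Lemmas 3.1 and A.1 gives
$$|\mathbb E\widehat\Gamma-\Gamma|\lesssim\lambda\sqrt\Gamma+\lambda^2.\tag{6}$$

**Taking the square root.** Clip $\widehat\Gamma$ to $[0,1]$ and let $\widehat R$ be its square root. Treating $\sqrt\Gamma\ge\lambda$ and $\sqrt\Gamma<\lambda$ separately in (6) yields
$$|\widehat R-\sqrt\Gamma|\le C\lambda+|\widehat\Gamma-\mathbb E\widehat\Gamma|^{1/2}.$$
The pilot and Poisson failures have total probability $O(1/n)$. Lemma A.2 now gives the mean-square bound, and Chebyshev's inequality gives the probability bound. ∎

### A.5 Lower bounds

**Lemma A.3 (Matching moments hides a perturbation).** *Fix a score law and $k$ disjoint cells, each of mass at most $1/k$. On cell $i$, let $Y$ be Bernoulli with mean $q_0(P)+x_i\chi(P)$, where $q_0\in[1/4,3/4]$ and $|\chi|\le1$. Elsewhere, fix its conditional law. Draw the $x_i$ independently from one of two priors on $[-B,B]$, with $B\le1/4$, whose first $m\ge4\log_2k$ moments agree. If $n\le mk/(40B^2)$, the two laws of the sample are within $1/k$ in total variation.*

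*Proof.* Condition on the scores. Relative to $q_0$, the likelihood in a cell is
$$\prod_j(1+x\zeta_j)=\sum_rx^re_r(\zeta),\qquad \zeta_j=\frac{\chi(P_j)(Y_j-q_0(P_j))}{q_0(P_j)(1-q_0(P_j))},$$
where $e_r$ is the elementary symmetric polynomial. The $\zeta_j$ are independent and centered, with variances at most $6$. The terms $e_r(\zeta)$ are therefore orthogonal, and averaging over scores gives $\mathbb Ee_r^2\le(6n/k)^r/r!$.

The expected squared difference of the two mixed likelihoods is at most
$$4\sum_{r>m}\frac{(6nB^2/k)^r}{r!}\le4\cdot2^{-m}.$$
Summing conditional total variation distances over the cells gives at most $k2^{-m/2}\le1/k$. ∎

**Lemma A.4 (Priors).** *For each integer $m\ge1$, there are laws $\pi_0,\pi_1$ with equal first $m$ moments of each of the following kinds.*

*(a) Given $B\ge1$, they are supported on $[-Am,Am]$ with $A$ depending only on $B$, and*
$$\pi_1\{1\}\ge1/4,\qquad\int(|z|+|z|^{3/2})\,d\pi_0\le2/B .$$

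*(b) Given $1\le u\le m$, they are supported on $[-um,um]$, and*
$$\pi_1\{1\}\ge1/C,\qquad\int z_+^2\,d\pi_0\le Ce^{-u}.$$
*If $u=m$, the last integral can be made zero.*

*Proof.* **Duality.** Let $\omega$ be a finitely supported probability law, and let $w\ge1$ be continuous on a compact interval. Suppose $|\int p\,d\omega|\le C_*$ whenever $\deg p\le m$ and $|p|\le w$ on that interval.

The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on the interval, with $\int w\,d|\sigma|\le C_*$, that agrees with $\omega$ on polynomials of degree at most $m$. The mass $Z$ of $\sigma_+$ lies in $[1,C_*]$. We take
$$\pi_0=\sigma_+/Z,\qquad\pi_1=(\omega+\sigma_-)/Z .$$

**A growth bound.** On the interval $[-Am,Am]$, put $f(t)=p(Am\sin(t/m))$. This function is entire of exponential type at most one. If $|f(t)|\le H(1+t^2)$ on $\mathbb R$, then $F(t)=f(t)(\sin t/t)^2$ has type at most three and is bounded by $2H$ on $\mathbb R$. The Phragmén–Lindelöf bound (Boas, 1954, Chapter 6) gives
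$$|F(\zeta)|\le2He^{3|\operatorname{Im}\zeta|}.\tag{7}$$
Also, $p(\pm1)=f(\pm t_1)$ for some $0<t_1\le\pi/(2A)$.

**Part (a).** Take $w=1+B(|z|+|z|^{3/2})$ and $\omega=(\delta_1+\delta_{-1})/2$. For $A\ge2$ we may use $H=3BA^{3/2}$. By (7), $|f|\lesssim H$ on the disc of radius two, so $|f''|\lesssim H$ on $[-1,1]$. Therefore
$$\Big|\int p\,d\omega\Big|\le|p(0)|+CHt_1^2\le1+CBA^{-1/2}\le2$$
when $A$ is large enough.

**Part (b).** Take $A=u$, $w=1+e^uz_+^2$ and $\omega=\delta_1$. We may use $H=u^2e^u$. By (7), $|F|\le e^{9u}$ on the disc of radius $2u$, while $|F|\le1$ on the slit $[-2u,0]$.

In the slit disc, the harmonic measure of the circle from $t_1$ is $(4/\pi)\arctan\sqrt{t_1/(2u)}\lesssim1/u$. Subharmonicity of $\log|F|$ gives $|F(t_1)|\le C$, and hence $|p(1)|\le C$.

For $u=m$, use instead $w=1$ on $[-m^2,0]$. The extremal property of Chebyshev polynomials gives $|p(1)|\le\mathsf T_m(1+2/m^2)\le\cosh2$. ∎

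In the constructions below, divide $[1/4,3/4]$ into $k$ cells with centers $p_i$ and half-width $h=1/(4k)$. Let $\chi$ equal $-1$ on the left half of each cell and $+1$ on the right half. Put $m=\lceil4\log_2k\rceil$.

*Proof of the lower bound in Theorem 3.2.* Let $P$ be uniform on $[0,1]$. Set $q(p)=p+hz_i\chi(p)$ on cell $i$, and $q(p)=p$ elsewhere.

If $z_i=1$, mapping each half of cell $i$ to its outer endpoint gains $4h^3/3$. These changes can be combined in one monotone map, so
$$\Gamma\ge\frac{h^2}{3k}\,\#\{i:z_i=1\}.\tag{8}$$

For an upper bound, let $F(t)=\int_0^t(q(p)-p)\,dp$. It vanishes outside the cells, and $|F|\le h^2|z_i|$ on cell $i$. Thus
$$g(c)=\sup_t\Big\{F(c)-F(t)-\frac{(t-c)^2}2\Big\}\le|F(c)|+\sum_i\Big(h^2|z_i|-\frac{\operatorname{dist}(c,\text{cell }i)^2}2\Big)_+ .$$
Integration gives
$$\Gamma\le\frac{2h^2}k\sum_i\big(|z_i|+|z_i|^{3/2}\big).$$

Draw the $z_i$ from the priors of Lemma A.4(a), with $B$ a large constant. Under $\pi_0$, Markov's inequality gives $\Gamma\le h^2/96$ with probability at least $0.99$. Under $\pi_1$, (8) gives $\Gamma\ge h^2/24$ with probability tending to one.

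Lemma A.3 applies when $n\le2k^3/(5A^2m)$. This holds for $k=\lceil C(n\log n)^{1/3}\rceil$, and the perturbation radius $Amh$ then tends to zero. Every estimator of $\sqrt\Gamma$ therefore errs by order $h$ with probability bounded below, under one of the two priors. ∎

*Proof of the lower bound in Theorem 3.4.* Put mass $1/(2k)$ at each score $p_i\pm\eta$, where $0<\eta<\min\{h,a/4\}$. Give these scores correctness probabilities $p_i\pm hz_i$.

Replacing $P$ by its cell center changes its risk by at most $2\eta$. Relative to the center, a map that is monotone within cell $i$ gains at most $h^2(z_i)_+^2/k$. If $z_i=1$, the values $p_i\pm h$ attain this gain, and they are compatible across cells. Hence
$$\frac{h^2}k\#\{i:z_i=1\}-2\eta\ \le\ \Gamma\ \le\ \frac{h^2}k\sum_i(z_i)_+^2+2\eta .$$

Choose $k=\lfloor\gamma b^{-1/2}\rfloor$ with $\gamma$ a small constant. Use Lemma A.4(b) with $u=\min\{m,\log(C'b/a)\}\asymp\ell$, where $C'$ is a large constant.

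Under $\pi_1$, we have $\Gamma\ge b$ with probability tending to one. Under $\pi_0$, we have $\Gamma\le a$ with probability at least $0.99$. This follows from Markov's inequality if $u<m$, and it holds surely if $u=m$.

The perturbation radius $umh$ tends to zero. Lemma A.3 therefore excludes a test whenever
$$n\le\frac{2k^3}{5mu^2}\asymp\frac{b^{-3/2}}{\Lambda\ell^2}.\qquad∎$$

**The isotonic estimate.** Take $P$ uniform, $Y\mid P$ Bernoulli$(P)$, and $k\asymp n^{1/3}$. On any one cell, the endpoint map used in (8) changes the total sample loss by an asymptotically normal variable. Its mean is bounded and its variance has order $nh^3\asymp1$. It therefore lowers the total loss by at least one with probability bounded below. With constant probability a constant fraction of the cells do so, and the empirical gain is at least of order $k/n\asymp n^{-2/3}$, although $\Gamma=0$.

### A.6 The upper bound in Theorem 3.4

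Since $\sqrt b-\sqrt a\gtrsim\sqrt b$, Theorem 3.2 gives $n^*(a,b)\lesssim b^{-3/2}/\Lambda$. It remains to treat $\ell\ge(\log\Lambda)^2$.

Set $\lambda=\gamma\sqrt b$ with $\gamma$ small, and take
$$n=\big\lceil C_2\lambda^{-3}(\log\Lambda)^4/(\Lambda\ell^2)\big\rceil$$
with $C_2$ large. Appendix A.3 applies. The null now makes thresholds with substantial regret rare, so we can allow a statistic to have a large mean at those thresholds.

Put $m=\lfloor\ell/100\rfloor$, $\delta=\log^{-20}n$ and $\Delta=2s_*^2$.

**A one-sided trigonometric polynomial.** Fix $j$ and let $\varepsilon=\lambda s_j$. For odd $H$, define
$$u(t)=1+\frac{\int_0^t(\mathsf T_H(z)/z)^2\,dz}{\int_0^1(\mathsf T_H(z)/z)^2\,dz}.$$
This polynomial increases from $0$ to $2$ on $[-1,1]$, and $u(0)=1$. Since $|\mathsf T_H(z)|=|\sin(H\arcsin z)|$, the denominator is at most $2H$, and $u(t)\ge1+Ht/5$ on $[0,1/H]$.

Let $H$ be the least odd integer above $C\Delta\log^2(1/\delta)/(m^2\varepsilon)$. Rounding costs only a constant factor, because $\Delta/\varepsilon\ge m^2$. Also $H\varepsilon/\Delta\le1$, because $m/\log(1/\delta)\to\infty$. Define
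$$\psi(x)=\delta\,\mathsf T_m\Big(u\Big(\sin\frac{\pi x}{4\Delta}\Big)\Big)^2 .$$
We have $\mathsf T_m(2)\le4^m$, and $\mathsf T_m(1+z)\ge e^{m\sqrt z}/2$ for $0\le z\le1/5$. Hence
$$0\le\psi\le\delta16^m,\qquad\psi\le\delta\ \text{ on }[-2\Delta,0],\qquad\psi\ge1\ \text{ on }[\varepsilon,2\Delta].$$
The function $\psi$ has polylogarithmically many Fourier coefficients, each at most $16^m$ in modulus. Its frequencies are at most $\pi mH/\Delta\lesssim(\log\Lambda)^2/(\ell\varepsilon)$.

**The statistic.** Split $W_{c,j,\pm}$ into $\lceil\log^5n\rceil$ subwindows of equal length, and define $\theta_{<i}$ and $S_i$ as in Appendix A.2. By (3), the pilot running maxima $\tilde S_i$ are within $\varepsilon/4$ of $S_i$. Put
$$x_i=\theta_{<i}+\tilde S_i-y-\varepsilon/4 .$$
The pilot estimates each $x_i$ within $\Delta/2$. Keep the indices whose estimates have modulus at most $3\Delta/2$. Every kept index has $|x_i|\le2\Delta$, and every index with $|x_i|\le\Delta$ is kept.

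Let $A'_{c,j,\pm}(y)$ be the unbiased estimate of $\sum_{i\ \rm kept}\psi(x_i)$ obtained from (2) and the whole second sample. Then
$$\|A'\|_2\le(\log n)^C\,16^m\exp\Big\{\frac{C(\log\Lambda)^4}{\ell^2n\lambda^3}\Big\}\le n^{1/30}$$
for large $C_2$, since $16^m\le b^{-0.028}\le n^{0.02}$.

Define $\widehat\Gamma$ by (5), with the integrand replaced by $\sum_{(j,\pm):\,s_j^2\ge y}A'_{c,j,\pm}(y)$. Lemma A.2 again applies.

**The mean.** Each $A'$ has nonnegative mean. Suppose $c$ is hard and the window's running maximum is at least $y+2\varepsilon$. Then some $x_i$ lies in $[\varepsilon,\Delta]$, so the mean is at least one. The lower-bound argument for (6) therefore gives
$$\mathbb E\widehat\Gamma\ge\Gamma-C(\lambda\sqrt\Gamma+\lambda^2).$$

For $y\ge g(c)$, every $x_i$ is nonpositive. The integrand then has mean at most $C\delta\log^6n$, on a range of length at most $s_*^2$. For $y<g(c)$, its mean is at most $16^m$. Thus
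$$\mathbb E\widehat\Gamma\le16^m\Gamma+2\lambda^2 .$$

Since $a\le be^{-\ell}$, a small $\gamma$ makes the mean at most $b/4$ under the null and at least $3b/4$ under the alternative. By Lemma A.2, rejecting when $\widehat\Gamma>b/2$ succeeds. ∎

### A.7 Zero tolerance

*Proof of Proposition 3.5.*

**Lower bound.** Use the uniform-score construction with $k=\lfloor\gamma b^{-1/2}\rfloor$, and compare $z\equiv0$ with independent fair signs $z_i$. For small $\gamma$, (8) gives $\Gamma\ge b$ under the signs with probability tending to one. The second moment of the mixture likelihood ratio is at most
$$\cosh(3nh^2/k)^k\le\exp(Cn^2/k^5).$$
Testing therefore requires $n\gtrsim k^{5/2}\asymp b^{-5/4}$.

**A partition.** For the upper bound, put $\lambda=\sqrt b/4$ and $n=\lceil Cb^{-5/4}\rceil$. Use pilot quantiles to cut the range of $X$ into $2^r$ consecutive *leaves*, where $\lambda^2/2<2^{-r}\le\lambda^2$. By (3), each leaf has mass within a factor two of $2^{-r}$. For a dyadic union $I$ of leaves, let $|I|$ be $2^{-r}$ times its number of leaves.

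Let $I^+$ be $I$ together with its two neighbors of equal size. Let $\sigma(I)$ be the length of the score range of $I^+$, with $\sigma(I)=1$ if a neighbor is missing. At each dyadic level, $\sum_I\sigma(I)\le5$.

Starting from the whole space, bisect $I$ whenever it is not a leaf and $|I|\sigma(I)^2>\lambda^3$. At size $t$, at most $\min\{1/t,\,5\sqrt t\,\lambda^{-3/2}\}$ intervals are bisected. The final partition $\mathcal P$ therefore satisfies
$$\#\mathcal P\lesssim1/\lambda,\qquad\sum_{I\in\mathcal P}|I|\sigma(I)^2\lesssim\lambda^2 .$$

**A quadratic functional controls the gain.** Put $f=T-P$, and let $V_I$ be $\sup_I|f|$ plus the variation of $f$ on $I$. By monotonicity, the values of $T$ on $I$ lie between its averages on the two neighbors. Hence $V_I\lesssim\sigma(I)+\mathbb E[|f|\mid X\in I^+]$. The $L^2$ Hardy–Littlewood maximal inequality, applied in the quantile coordinate, gives
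$$\sum_{I\in\mathcal P}|I|V_I^2\lesssim\lambda^2+\mathbb Ef^2\le\lambda^2+\Gamma .$$

Write $\theta(B)=\mathbb E[(Y-P)\mathbf 1_B]$, and let $\mathcal D_i(I)$ be the dyadic descendants of $I$ at depth $i\ge0$. Define
$$\mathcal E=\sum_{I\in\mathcal P}|I|^{-1}\sum_i2^{i/4}\sum_{B\in\mathcal D_i(I)}\theta(B)^2 .$$
An initial union of leaves in $I$ uses at most one descendant of each depth. By Cauchy–Schwarz, its squared $\theta$-value is at most a constant times the inner double sum.

Replacing $f$ by one of its values on each leaf changes $\mathbb E[(Y-P)f]$ by at most $4\lambda^2$, since $f$ has variation at most two. Summation by parts on each $I$, followed by Cauchy–Schwarz, yields
$$\Gamma\le2\,\mathbb E[(Y-P)f]\le C\sqrt{(\lambda^2+\Gamma)\,\mathcal E}+8\lambda^2 .$$
Thus $\Gamma\ge b$ implies $\mathcal E\gtrsim b$, while $\Gamma=0$ implies $\mathcal E=0$.

**The test.** For an independent primed copy, $\mathcal E=\mathbb E[(Y-P)(Y'-P')K(X,X')]$, where
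$$K=\sum_{I\in\mathcal P}|I|^{-1}\sum_i2^{i/4}\sum_{B\in\mathcal D_i(I)}\mathbf 1_B\otimes\mathbf 1_B .$$
This kernel is positive semidefinite and block diagonal. Each block has Hilbert–Schmidt norm at most $C\sum_i2^{-i/4}\lesssim1$. Its operator norm is therefore bounded, and its squared Hilbert–Schmidt norm is at most $C/\lambda$.

The corresponding U-statistic on the remaining observations is unbiased for $\mathcal E$, with variance at most
$$C\Big(\frac{\mathcal E}n+\frac1{\lambda n^2}\Big).$$
Chebyshev's inequality separates $\mathcal E=0$ from $\mathcal E\gtrsim b$ when $n$ is a sufficiently large multiple of $b^{-5/4}$. ∎
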